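\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\T}{\widetilde T}

\begin{document}
\title{Complete Limit Theory of the Wasserstein Estimator in One-dimensional Location-Scale Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A statistical model can be fitted to data by minimizing the quadratic transportation cost from the empirical distribution. For a location-scale model on the line, Amari and Matsuda computed this $W$-estimator and derived a normal limit law for it. We determine all of its limit laws and their domains of attraction, assuming only that the standardized observation $Z$ has a finite variance. The scale estimator has a nondegenerate limit law under some centering and scaling if and only if $Z|Z|$ belongs to the domain of attraction of a stable law. The limit itself is normal, a concave functional of a Brownian bridge, or a concave functional of two Poisson processes, and it is stable only in the first case. We also find the exact condition under which the conclusion of Amari and Matsuda holds. A finite fourth moment is necessary. It is sufficient for unimodal densities, but not for all smooth positive densities.
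\end{abstract}

\section{Introduction}

The transportation cost between two distributions takes the metric of the sample space into account. Minimizing it between the data and a model therefore gives an estimator of a different nature from the maximum likelihood estimator. Existence and consistency of this $W$-estimator were studied by \citet{BBR2006} and \citet{BJGR2019}. More recent work compares it with the estimator based on the Wasserstein score \citep{AM2024} and establishes its optimal stability under small perturbations of the data \citep{GJS2025}.

The location-scale model on the line is the basic case in which the $W$-estimator $(\hat\mu,\hat\sigma)$ is explicit. Let $m_k$ be the $k$th moment of the standardized observation $Z$. The main theorem of \citet{AM2022} states that
\begin{align}\label{AM}
\frac{\sqrt n}{\sigma}\begin{pmatrix}\hat\mu-\mu\\ \hat\sigma-\sigma\end{pmatrix}\Rightarrow N(0,\Sigma),\qquad
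\Sigma=\begin{pmatrix}1&m_3/2\\ m_3/2&(m_4-1)/4\end{pmatrix}.
\end{align}
This statement needs a fourth moment, while the estimator is defined whenever the variance is finite. Its derivation by the delta method also needs some regularity of the distribution, and we will see that \eqref{AM} can fail when $m_4<\infty$.

Two lines of work give further information. First, the central limit theorem of \citet{BGL2019} for the transportation cost implies \eqref{AM} with $\hat\sigma$ centered at its expectation, provided that $m_4<\infty$ and the support is an interval. Sufficient conditions for changing the centering are found in \citet{BL2019} and in the survey by \citet{BGLR2025}. Second, $\hat\sigma$ is an L-statistic. \citet{MS1992} characterized asymptotic normality of L-statistics whose weight function is regular, and in particular regularly varying, and \citet{BJP2011} gave sufficient conditions for non-normal limits under heavy tails. The weight function of $\hat\sigma$ is the quantile function of $Z$ itself, so a regularity assumption on the weights is an assumption on the distribution.

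Here we make no such assumption. Our main result, Theorem~\ref{th:domain}, says that $\hat\sigma$ has a nondegenerate limit law if and only if $Z|Z|$ is attracted to a stable law, and Theorem~\ref{th:limit} lists the limits. The principal new point is the necessity: convergence to any law at all forces either L\'evy's condition for normal attraction or regular variation and balance of the two tails. The classical proof for sums factorizes the characteristic function, which is not possible here. We instead recover the distribution of $Z$ from the upper and lower tails of the limit law and from the zeros of its characteristic function. Theorem~\ref{th:bias} then gives a necessary and sufficient condition for \eqref{AM} itself.

The paper proceeds as follows. Section 2 writes the estimator as a functional of the empirical process and bounds its pieces. Section 3 studies the contribution of the extreme observations. Section 4 derives the limit laws, and section 5 proves that there are no others and identifies their domains of attraction. Section 6 treats the bias, and section 7 concludes.

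\section{$W$-estimator and empirical process}

Let $Z$ have mean $0$, variance $1$, distribution function $F$ and left-continuous quantile function $Q$. A density is not required. The observations are $x_i=\mu+\sigma Z_i$, where $Z_i=Q(U_i)$ and the $U_i$ are independent and uniform on $(0,1)$. The transportation cost from the empirical distribution to the model at $(\mu',\sigma')$ is $\int_0^1\{x_{(\lceil nu\rceil)}-\mu'-\sigma'Q(u)\}^2du$. Since $1$ and $Q$ are orthonormal, it is minimized by the estimator of \citet{AM2022},
\[
\hat\mu=\frac1n\sum_i x_i,\qquad \hat\sigma=\sum_i k_ix_{(i)},\qquad k_i=\int_{(i-1)/n}^{i/n}Q(u)\,du .
\]
Let $G_n$ be the empirical distribution function of the $U_i$. For $A\subset(0,1)$ put
\[
h(u)=-\int_0^uQ,\qquad T_n(A)=\int_Ah(G_n(u))\,dQ(u),\qquad \T_n(A)=T_n(A)-\E T_n(A).
\]
We omit $A$ when $A=(0,1)$. Summation by parts gives $\hat\sigma/\sigma=T_n$. We write $u^*=\min(u,1-u)$ and $x^\pm=\max(\pm x,0)$, and $\|\cdot\|_q$ is the $L^q$ norm. Positive constants $c,C$ may depend on $F$ and change from line to line, and $\asymp$ means equality up to such constants.

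The tails of $Z$ are described by the decreasing rearrangement $g_0$ of $|Z|$ and by a regularized majorant $g$:
\[
g_0(s)=\sup\{x:\Prob(|Z|\ge x)\ge s\},\qquad g(s)=\sup_{0<u\le s}(u/s)^{2/3}g_0(u).
\]
They satisfy
\begin{align}\label{g}
|Q(u)|\le g_0(u^*)\le g(u^*),\qquad g(s)\le g(ts)\le t^{-2/3}g(s)\quad(0<t\le1).
\end{align}
Thus $g$ is continuous. Since $\E Z^2=1$, we have $sg(s)^2\le1$, and $sg(s)^2\to0$ as $s\to0$. We call a point where $g=g_0$ a \emph{peak}, after the P\'olya peaks of regular variation theory \citep{BGT1987}. The supremum defining $g(s)$ is attained at a peak $s'\le s$, which we call the peak of $s$, and $u^{2/3}g(u)$ is constant on $[s',s]$.

Put
\[
L_0(s)=\int_s^1g_0^4,\qquad L(s)=\int_s^1g^4,\qquad \rho(s)=\frac{sg(s)^4}{L(s)}=-\frac{d\log L}{d\log s}.
\]
By \eqref{g}, $\rho$ is bounded on $(0,1/2]$. For $v\ge s$, the definition of $g$ and the monotonicity of $g_0$ give $v^{8/3}g(v)^4\le Cs^{8/3}g(s)^4+C\int_s^vu^{5/3}g_0(u)^4du$. Dividing by $v^{8/3}$ and integrating, we obtain
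\begin{align}\label{LL}
L_0(s)\le L(s)\le C\{L_0(s)+sg(s)^4\}.
\end{align}
If $m_4<\infty$, then $sg_0(s)^4$ and $sg(s)^4$ tend to $0$. So $m_4<\infty$ exactly when $L(0)<\infty$, and in that case $\rho(s)\to0$.

The function $h$ is concave, vanishes at $0$ and $1$, and satisfies $0\le h(u)\le3u^*g(u^*)$. Every chord through $(u,h(u))$ has slope between $-h(u)/(1-u)$ and $h(u)/u$. Hence
\begin{align}\label{chord}
|h(v)-h(u)|\le3g(u^*)|v-u|\qquad(0<u<1,\ 0\le v\le1).
\end{align}

\begin{lemma}\label{basic}
For $s<t$, the maximal correlation between $\{G_n(u):u\le s\}$ and $\{G_n(u):u\ge t\}$ is at most
\begin{align}\label{mix}
\left\{\frac{s(1-t)}{t(1-s)}\right\}^{1/2}.
\end{align}
Moreover,
\begin{align}
n\Var\,T_n(A)&\le C\Big\{sg(s)^4+\int_s^tg^4\Big\}&&\text{if }A\subset\{s\le u^*\le t\},\label{var}\\
\E T_n(A)&\le Cg(1/n)\,sg(s)&&\text{if }A\subset\{u^*<s\},\label{ext}\\
\E|T_{n+1}(A)-T_n(A)|&\le Cn^{-1/2}&&\text{for every }A,\label{step}
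\end{align}
where the first term in \eqref{var} is omitted if $s=0$.
\end{lemma}

\begin{proof}
Let $V$ and $V'$ be functions of $U_1$ that vanish on $(s,1)$ and on $(0,t]$, respectively. Their covariance is $-\E V\,\E V'$. The Cauchy--Schwarz inequality gives $(\E V)^2\le\frac{s}{1-s}\Var\,V$ and $(\E V')^2\le\frac{1-t}{t}\Var\,V'$. This proves \eqref{mix} for one observation. The general case follows because the maximal correlation of a family of independent pairs is the largest of their maximal correlations \citep{W1975}.

Let $I_j=\{u:2^j\le u/(1-u)<2^{j+1}\}$ for $j\in\mathbb Z$. On $I_j$ we have $u^*\asymp2^{-|j|}$, and $dQ(I_j)\le Cg(2^{-|j|})$. By \eqref{chord} and Minkowski's inequality,
\begin{align}\label{block}
n\|\T_n(A\cap I_j)\|_q^2\le C2^{-|j|}g(2^{-|j|})^4
\end{align}
for $q=2$, and also for $q=4$ if $nu^*\ge1$ on $A$. By \eqref{mix}, the correlation between the pieces $j<k$ is at most $2^{-(k-j-1)/2}$ in absolute value. Summing over $j$ and $k$ proves \eqref{var}.

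Since $G_n$ is a multiple of $1/n$, we have $\E h(G_n(u))\le3g(1/n)u^*$. Also $\int_{u^*<s}u^*dQ\le C\int_0^sg\le Csg(s)$. This proves \eqref{ext}.

If $G_{n+1}(u)\ne G_n(u)$, then $G_{n+1}(u)^*\ge1/(n+1)$. So \eqref{chord} bounds the left side of \eqref{step} by $3\sqrt{n+1}\int\E|G_{n+1}-G_n|\,dQ=6(n+1)^{-1/2}\int u(1-u)\,dQ$.
\end{proof}

We will often apply \eqref{mix} to complex exponentials. It shows that pieces of $T_n$ over a bounded number of intervals are asymptotically independent when the intervals are widely separated on the scale $\log\{u/(1-u)\}$.

\begin{lemma}\label{central}
Suppose that $m_4=\infty$. Let $(s,n)$ run through a sequence with $s\to0$, $\rho(s)\to0$ and $ns\to\infty$. Then the variance of $\{n/L(s)\}^{1/2}\,\T_n([s,1-s))$ is eventually between two positive constants. Every subsequential limit $V$ of this variable is nondegenerate and satisfies $\E e^{\theta V}\le e^{C\theta^2}$ for all real $\theta$.
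\end{lemma}

\begin{proof}
Put $A=[s,1-s)$. The upper bound is \eqref{var}. For the lower bound we use $n\Var\,T_n(A)\ge\Var\,\varphi(Z)$, where $\varphi(x)=n\E[T_n(A)\mid Z_1=x]$. Since $T_n(A)=\int_{Q(s)}^{Q(1-s)}h(G_n(F(x)))\,dx$, we have $\varphi'(x)=n\E k_{J+1}$ almost everywhere between $Q(s)$ and $Q(1-s)$, where $J\sim{\rm Bin}(n-1,F(x))$.

Let $Q(s)<x<Q(1/2)$. The number $nk_{J+1}$ is at most the average of $Q$ over $(J/n,1)$, hence at most $\{n/(n-J)\}^{1/2}$, and this bound has expectation at most $\sqrt2$. On the event $J+1\le nF(x)$, whose probability is at least $1/4$ when $ns$ is large, $nk_{J+1}\le x$. Thus $\varphi'(x)\le\sqrt2-x^-/4$. It follows that $\varphi(z)-\varphi(z')\ge z^2/16$ if $Q(s)\le z\le-30$ and $-2\le z'\le Q(1/2)$. The latter range has probability at least $1/4$. Treating the right tail in the same way, we get
\[
\Var\,\varphi(Z)\ge c\int_s^{1-s}Q^4-C\ge cL_0(2s)-C.
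\]
By \eqref{LL}, this is eventually at least $cL(s)$.

Next replace $G_n(u)$ in $T_n(A)$ by the nearest point of $[u-u^*/2,u+u^*/2]$. By \eqref{chord}, the integrand changes by at most $Cg(u^*)\{G_n(u)-u\}^2/u^*$. The integral therefore changes in $L^2$ by at most $Cg(s)^2/n=o(\{L(s)/n\}^{1/2})$. If $U_i$ is replaced by $U_i'$, the modified statistic changes by at most
\[
Cn^{-1}\{g(U_i^*\vee s)^2+g(U_i'^*\vee s)^2\}.
\]
After multiplication by $\{n/L(s)\}^{1/2}$, its Doob martingale thus has increments bounded by $C\{\rho(s)/(ns)\}^{1/2}\to0$, and the sum of their conditional variances is at most $C$. For each $\theta$, its moment generating function is eventually at most $e^{C\theta^2}$. This bound passes to the limit and makes the squares uniformly integrable, so the limit has positive variance.
\end{proof}

\section{Poisson limit of extreme observations}

Let $N$ be a Poisson process of unit rate with points $\Gamma_1<\Gamma_2<\cdots$. Let $\phi\ge0$ be nonincreasing and left-continuous on $(0,\infty)$, with $\int_0^1\phi+\int_1^\infty\phi^4<\infty$. Put $H(t)=\int_0^t\phi$ and
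\begin{align}\label{SK}
S_K=\int_{(0,K)}H(N(t))\,|d\phi(t)|=\sum_i\{H(i)-H(i-1)\}\{\phi(\Gamma_i)-\phi(K)\}^+ .
\end{align}
Concavity of $H$ gives $\E S_K\le H(1)H(K)$ and
\begin{align}\label{Hchord}
|H(N(t))-H(t)|\le H(t)\,|N(t)-t|/t .
\end{align}

\begin{lemma}\label{poisson}
The limit $Y(\phi)=\lim_{K\to\infty}(S_K-\E S_K)$ exists in $L^1$, and $\|Y(\phi)^-\|_q=o(\sqrt q)$ as $q\to\infty$. If $\phi\ne0$, then $Y(\phi)$ is neither degenerate nor normal. It is bounded below if and only if $\int_1^\infty\phi^2<\infty$.
\end{lemma}

\begin{proof}
We use the following inequalities \citep{Wu2000,BP2016}. Suppose that adding a point at $x$ increases a functional $\Phi$ of $N$ by an amount between $0$ and $d(x)$, and put $v=\int d^2$. Then $\Var\,\Phi\le v$ and $\Prob(\Phi-\E\Phi<-y)\le e^{-y^2/(2v)}$ for $y>0$.

For $1\le K<M$, let $\Phi=\int_{[K,M)}H(N(t)\vee t/2)\,|d\phi|$. We can take $d(x)=\phi((x\vee K)/2)^2$, so that $v=v_K\to0$ as $K\to\infty$. The variable $\zeta=\sup\{t:N(t)<t/2\}$ has an exponential tail, and
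\[
0\le\Phi-(S_M-S_K)\le1_{\{\zeta\ge K\}}\int_{[1,\zeta]}H\,|d\phi|.
\]
Moreover, $\int_{[1,x]}H\,|d\phi|\le H(1)\phi(1)+\int_1^x\phi^2=o(\sqrt x)$. The upper bound in the display therefore tends to $0$ in $L^1$ as $K\to\infty$, and its $L^q$ norm is $o(\sqrt q)$. This proves convergence. Since $S_K\ge0$, it also gives $\|Y(\phi)^-\|_q\le\E S_K+C\sqrt{qv_K}+o(\sqrt q)$ for every $K$. Hence $\|Y(\phi)^-\|_q=o(\sqrt q)$, which excludes a nondegenerate normal law.

Deleting points decreases $N(t)$, so $\E[Y(\phi)\mid N(K)=0]\le-\E S_K$. Thus the essential infimum of $Y(\phi)$ is $-\lim_K\E S_K$, which is negative if $\phi\ne0$. For $t\ge1$ we have $H(t)/2\le\E H(N(t))\le H(t)$. Together with $\int_{[1,\infty)}H\,|d\phi|=H(1)\phi(1)+\int_1^\infty\phi^2$, this proves the last assertion.
\end{proof}

For a pair $\psi=(\psi_-,\psi_+)$ of such functions, let $Y_\psi$ be the sum of independent copies of $Y(\psi_-)$ and $Y(\psi_+)$. Note that $Y_{c\psi}=c^2Y_\psi$.

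Suppose that $Z$ is unbounded. We rescale the two ends of $Q$ by
\[
\psi^s_-(t)=-\frac{Q(ts)}{g(s)},\qquad\psi^s_+(t)=\frac{Q(1-ts)}{g(s)},\qquad\gamma^s(t)=\frac{g(ts)}{g(s)}.
\]
One of the two events $\{\pm Z\ge g_0(u)\}$ has probability at least $u/2$. With \eqref{g}, this gives, for $ts\le1/2$,
\begin{align}\label{sandwich}
\max_\pm\psi^s_\pm(t)\le\gamma^s(t),\qquad\max_\pm\psi^s_\pm(t/3)\ge g_0(ts)/g(s).
\end{align}
A \emph{profile} is an almost everywhere limit $\psi$ of $\psi^s$ along a sequence $s\to0$. By Helly's theorem, every such sequence has a subsequence along which $\psi^s\to\psi\ge0$ and $\gamma^s\to\gamma$. A profile along peaks is nonzero.

If $\liminf_{s\to0}\rho(s)>0$, then $sg(s)^4\asymp L(s)$ and $L(ts)\ge t^{-c}L(s)$ for $s\le1/2$ and $t\le1$. In that case there is $\vartheta\in(1/4,2/3]$ such that
\begin{align}\label{power}
g(ts)\ge c\,t^{-\vartheta}g(s)\qquad(0<s,t\le1).
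\end{align}

The splitting into two extreme parts and a central part in the next lemma follows the quantile method for sums \citep{CHM1988}, which \citet{MS1992} applied to L-statistics.

\begin{lemma}\label{profile}
Let $\psi$ be a profile along a sequence $s\to0$ on which $\rho(s)\ge c$, and let $n=\lceil1/s\rceil$. Then $X_n=n\T_n/g(1/n)^2$ is tight, and each of its subsequential limits has the form $Y_\psi+Y_0$ with $Y_0$ independent of $Y_\psi$. If \eqref{power} holds, then $Y_0=0$.
\end{lemma}

\begin{proof}
Replacing $s$ by $1/n$ does not change the profile. We may assume that $\gamma^s\to\gamma$, and then $\int_1^\infty\gamma^4\le1/c$. By \eqref{ext}, the piece of $X_n$ over $\{nu^*<\varepsilon\}$ has $L^1$ norm at most $C\varepsilon^{1/3}$ for $\varepsilon\le1$. By \eqref{var}, a piece contained in $\{K\le nu^*\le M\}$ has variance at most
\begin{align}\label{resvar}
C\Big\{K\gamma^s(K)^4+\int_K^M(\gamma^s)^4\Big\}.
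\end{align}
These bounds give tightness and uniform integrability.

The variable $nT_n((0,K/n))/g(1/n)^2$ is the sum in \eqref{SK} with $\psi^s_-$ in place of $\phi$ and $nU_{(i)}$ in place of $\Gamma_i$. If $\psi_-$ is continuous at $K$, it converges in law to the variable $S_K$ of $\psi_-$, and the means converge too. The same holds at the right end. Choose $K_n\to\infty$ slowly. The two pieces over $\{nu^*<K_n\}$ then converge to $Y(\psi_-)$ and $Y(\psi_+)$, while the piece over $\{K_n\le nu^*<K_n^2\}$ tends to $0$ by \eqref{resvar}. By \eqref{mix}, the two extreme pieces and the remaining central piece are asymptotically independent. Under \eqref{power}, $\gamma^s(t)\le Ct^{-\vartheta}$ for $t\ge1$, so the central piece also tends to $0$.
\end{proof}

The lower tail of $Y_\psi$ depends only on the behavior of $\psi$ at infinity, in the following sense.

\begin{lemma}\label{lower}
Let $2\le\alpha<4$, and suppose that $t^{1/\alpha}\psi_\pm(t)\to w_\pm$ as $t\to\infty$, where $w_-+w_+>0$. Put $\psi^\circ_\pm(t)=w_\pm t^{-1/\alpha}$. Then $\|Y_\psi^-\|_q/\|Y_{\psi^\circ}^-\|_q\to1$ as $q\to\infty$.
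\end{lemma}

\begin{proof}
Use the same two Poisson processes for $\psi$ and $\psi^\circ$. Fix $\varepsilon>0$ and put $K=\varepsilon q$. Write $Y_\psi=S-e+R$, where $S$ is the sum of the two variables $S_K$ and $e=\E S$. Then $Y_\psi\ge R-e$, with equality when neither process has a point in $(0,K)$. Conditioning on this event makes $R$ stochastically smaller. Hence
\begin{align}\label{two}
\exp(-2\varepsilon)\,\|(R-e)^-\|_q\le\|Y_\psi^-\|_q\le\|(R-e)^-\|_q .
\end{align}
The same holds for the corresponding quantities $R^\circ,e^\circ$ of $\psi^\circ$.

Let $\phi$ be either component of $\psi$. We have $\E H(N(t))=\{1+o(1)\}H(t)$ and $\int_{[1,K)}H\,|d\phi|=\int_1^K\phi^2-H(K)\phi(K)+O(1)$. So $e$ and $e^\circ$ are asymptotic to the same positive multiple of $K^{1-2/\alpha}$, or of $\log K$ if $\alpha=2$.

Put $\phi_q(t)=q^{1/\alpha}\phi(qt)$, $H_q(t)=\int_0^t\phi_q$ and $N_q(t)=N(qt)/q$. The contribution of $\phi$ to $q^{2/\alpha-1}R$ is the centered version of
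\[
\int_{[\varepsilon,\infty)}\{H_q(N_q(t))-H_q(t)\}\,|d\phi_q(t)|.
\]
Since $\|N_q(t)-t\|_q\le C(1+\sqrt t)$, \eqref{Hchord} bounds the $L^q$ norm of the integral over $[M,\infty)$ by $CM^{1/2-2/\alpha}$ for $M\ge1$. Also $\phi_q\to\phi^\circ$ locally uniformly, and $\sup_x|H_q(x)-H^\circ(x)|/(1+x)\to0$. The integrand is a difference of monotone functions, so integration by parts shows that the integrals over $[\varepsilon,M)$ for $\phi$ and $\phi^\circ$ differ by at most $o(1)\{1+N_q(M)\}$. Therefore $\|R-R^\circ\|_q=o(q^{1-2/\alpha})=o(e^\circ)$.

Jensen's inequality gives $\|(R^\circ-e^\circ)^-\|_q\ge e^\circ$. Thus $\|(R-e)^-\|_q\sim\|(R^\circ-e^\circ)^-\|_q$. Now let $\varepsilon\to0$ in \eqref{two}.
\end{proof}

\section{Limit laws of $W$-estimator}

Consider the two conditions
\begin{align}
&x^4\,\Prob(|Z|>x)\big/\E[Z^4;|Z|\le x]\to0\quad(x\to\infty),\label{N}\\
&\Prob(\pm Z>tx)/\Prob(|Z|>x)\to p_\pm t^{-\alpha}\quad(x\to\infty)\quad\text{for all }t>0,\label{R}
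\end{align}
where $2\le\alpha<4$ and $p_-+p_+=1$. Since $\E Z^2<\infty$, the variable $Z|Z|$ is in the domain of attraction of a stable law exactly when one of them holds \citep[Chapter XVII]{F1971}. The first is L\'evy's condition for normal attraction, and it holds if $m_4<\infty$.

When $m_4=\infty$, condition \eqref{N} is equivalent to $\rho(s)\to0$. Indeed, the substitutions $x=g_0(s)$ and $s=\Prob(|Z|>x)$ show that it is equivalent to $sg_0(s)^4/L_0(s)\to0$. This follows from $\rho(s)\to0$ by \eqref{LL}. Conversely, it makes $L_0$ slowly varying, and then $sg(s)^4=\sup_{t\le1}t^{5/3}\,ts\,g_0(ts)^4=o(L_0(s))$ by Potter's bounds.

Let $B$ be a Brownian bridge. The jumps $\Delta(u)=Q(u+)-Q(u)$ are the lengths of the gaps in the support of $Z$. When $m_4<\infty$, put
\[
\xi_1=\int Q\,dB,\qquad\xi_2=\frac12\int Q^2\,dB,\qquad \Xi=\frac12\sum_u\Delta(u)^2\{|B(u)|-\E|B(u)|\}.
\]
Then $(\xi_1,\xi_2)\sim N(0,\Sigma)$. The series is understood as the $L^2$ limit of its sums over $[\delta,1-\delta)$. For $2\le\alpha<4$, put
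\[
Y_\alpha=Y(t^{-1/\alpha})=\frac1{\alpha-1}\int_0^\infty\{N(t)^{1-1/\alpha}-\E N(t)^{1-1/\alpha}\}\,t^{-1-1/\alpha}\,dt .
\]

\begin{theorem}\label{th:limit}
The vector
\[
\Big(\frac{\sqrt n(\hat\mu-\mu)}{\sigma},\ \frac{\hat\sigma-\E\hat\sigma}{\sigma a_n}\Big)
\]
converges in law in each of the following cases.
\begin{enumerate}
\item[(i)] If $m_4<\infty$ and $a_n=n^{-1/2}$, the limit is $(\xi_1,\xi_2-\Xi)$. Its second coordinate is nondegenerate, and it is normal if and only if the support of $Z$ is an interval.
\item[(ii)] If $m_4=\infty$ and \eqref{N} holds, the limit is $N(0,I_2)$ for a suitable sequence $a_n\asymp\{L_0(1/n)/n\}^{1/2}$.
\item[(iii)] If \eqref{R} holds and $a_n=g_0(1/n)^2/n$, the limit is $(\xi,\ p_-^{2/\alpha}Y_\alpha+p_+^{2/\alpha}Y'_\alpha)$, where $\xi$ is standard normal, $Y'_\alpha$ is a copy of $Y_\alpha$, and the three variables are independent.
\end{enumerate}
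\end{theorem}

\begin{proof}
The first coordinate equals $-\sqrt n\int\{G_n(u)-u\}\,dQ(u)$. Its piece over $\{u^*\le\delta\}$ tends to $0$ in $L^2$ as $\delta\to0$, uniformly in $n$. The second coordinate equals $\T_n/a_n$.

(i) For each $u$, as $x\to0$,
\[
h(u+x)-h(u)=-\tfrac12\{Q(u)+Q(u+)\}x-\tfrac12\Delta(u)|x|+o(x).
\]
On $A_\delta=[\delta,1-\delta)$ the remainder is at most $C_\delta|x|$. Also $\{Q(u)+Q(u+)\}\,dQ=d(Q^2)$. Donsker's theorem and dominated convergence show that, jointly with the first coordinate,
\[
\sqrt n\int_{A_\delta}\{h(G_n)-h\}\,dQ\Rightarrow-\frac12\int_{A_\delta}B\,d(Q^2)-\frac12\sum_{u\in A_\delta}\Delta(u)^2|B(u)|.
\]
The fourth moments are bounded, so means and variances converge. By \eqref{var}, any piece of $\sqrt n\,\T_n$ outside $A_\delta$ has variance at most $C\int_0^\delta g^4$. Hence the centered right sides are Cauchy in $L^2$ as $\delta\to0$. Their first term tends to $\xi_2$, so $\Xi$ exists and the asserted convergence holds.

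If the support is an interval, then $\Xi=0$ and $m_4>1$. Suppose that it has a gap. Absolute values of jointly centered Gaussian variables are nonnegatively correlated, so $\Var\,\Xi>0$. Since $\xi_2$ is odd in $B$ and $\Xi$ is even, $\Var(\xi_2-\Xi)>\Var\,\xi_2$.

The part of $\Xi$ over $A_\delta$ is bounded below. A finite sum of the other terms is, up to centering, the maximum over signs of $\frac12\sum\pm\Delta(u)^2B(u)$. The correlation of $B(s)$ and $B(t)$ equals \eqref{mix}, so the proof of \eqref{var} bounds the variance of each of these Gaussian variables by $C\int_0^\delta g^4$. Gaussian concentration now gives $\|\Xi^-\|_q=o(\sqrt q)$, and hence $\|(\xi_2-\Xi)^+\|_q\le\|\xi_2^+\|_q+o(\sqrt q)$. This is impossible for a centered normal variable whose variance exceeds $\Var\,\xi_2$.

(ii) Here $\rho\to0$, $L$ is slowly varying and $L\asymp L_0$. Choose $s_n\to0$ with $ns_n\to\infty$ and $L(s_n)\sim L(1/n)$. Put $A=[s_n,1-s_n)$ and $a_n^2=\Var\,T_n(A)$. Lemma~\ref{central} gives $a_n^2\asymp L(1/n)/n$, and $\T_n-\T_n(A)=o_P(a_n)$ by \eqref{var} and \eqref{ext}.

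The variables $V_{nj}=\T_n(A\cap I_j)/a_n$ satisfy $\sum_j\E V_{nj}^2\le C$ by \eqref{block}. Since $\rho\to0$ and $L(s_n)\to\infty$, the same bound gives $\sum_j\E V_{nj}^4\to0$. We apply the central limit theorem of \citet{U1990}; see also \citet{MPU2019}. It states that the row sums of a centered triangular array converge to $N(0,1)$ if they have variance $1$, the sums of the individual variances are bounded, Lindeberg's condition holds, and the maximal correlations at lag $k$ are at most $r(k)$ with $\sum_kr(2^k)<\infty$. The last condition follows from \eqref{mix}. Thus $\T_n/a_n\Rightarrow N(0,1)$.

(iii) The function $g_0$ is regularly varying at $0$ with index $-1/\alpha$. Therefore $g\sim g_0$, and $\rho(s)\to4/\alpha-1>0$ by Karamata's theorem. The only profile is $\psi_\pm(t)=(p_\pm/t)^{1/\alpha}$, and Lemma~\ref{profile} gives the limit of $\T_n/a_n$.

In (ii) and (iii), $\sqrt n\,a_n\to\infty$. So the piece of $\T_n/a_n$ over $\{u^*\ge\delta^2\}$ is negligible for fixed $\delta$, while the first coordinate is approximated by its piece over $\{u^*>\delta\}$. Applying \eqref{mix} and letting $\delta\to0$ shows that the two limits are independent.
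\end{proof}

\noindent\textbf{Remark}\quad Part (i) for an interval support is the known case mentioned in the introduction \citep{BGL2019}. Non-normal limits caused by gaps were found for the trimmed mean by \citet{S1973} and for transportation costs on finite spaces by \citet{SM2018}. Part (iii) is a limit of the kind studied by \citet{BJP2011}.

\section{Domains of attraction}

We now show that Theorem~\ref{th:limit} covers every case in which a limit law exists.

\begin{theorem}\label{th:domain}
Let $Z$ have any distribution with mean $0$ and variance $1$. There are constants $a_n>0$ and $c_n$ such that $(\hat\sigma/\sigma-c_n)/a_n$ has a nondegenerate limit law if and only if \eqref{N} or \eqref{R} holds, that is, if and only if $Z|Z|$ is in the domain of attraction of a stable law. Up to location and scale, the limit is then the one in Theorem~\ref{th:limit}.
\end{theorem}

\begin{proof}
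Sufficiency and the last assertion follow from Theorem~\ref{th:limit} and the convergence of types theorem. Suppose that $(T_n-c_n)/a_n\Rightarrow X$, where $X$ is nondegenerate. We may assume that $m_4=\infty$. Steps 1 and 2 prove \eqref{N} when $\liminf_{s\to0}\rho(s)=0$. Steps 3--7 prove \eqref{R} in the remaining case.

\medskip\noindent\emph{Step 1. If $\liminf\rho=0$, then $X$ is normal.}
Choose $s_k\to0$ with $\rho(s_k)\to0$, and put $n_k=\lceil\rho(s_k)^{-1/2}/s_k\rceil$. Then $n_ks_k\to\infty$, and \eqref{g} gives
\begin{align}\label{quiet}
n_k^{-1}g(1/n_k)^4+\int_{1/n_k}^{s_k}g^4\le C(n_ks_k)^{5/3}s_kg(s_k)^4=o(L(s_k)).
\end{align}
For $n\ge n_k$, put $V_{kn}=\T_n([s_k,1-s_k))$ and $W_{kn}=\T_n(\{u^*<1/n_k\})$. Let $k\to\infty$ with any choice of $n=n(k)\ge n_k$. By \eqref{mix}, $V_{kn}$ and $W_{kn}$ are asymptotically independent. By \eqref{var} and \eqref{quiet}, $\T_n-V_{kn}-W_{kn}$ is negligible on the scale $\{L(s_k)/n\}^{1/2}$. Lemma~\ref{central} applies to $V_{kn}$.

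For $n=n_k$, the variable $W_{kn}$ is also negligible on this scale, by \eqref{ext} and \eqref{quiet}. So, after a shift, $\E e^{\theta X}\le e^{C\theta^2}$, and the characteristic function of $X$ is entire of order at most $2$. Furthermore,
\begin{align}\label{an}
na_n^2\ge cL(s_k)\qquad\text{for all large }k\text{ and all }n\ge n_k .
\end{align}
Otherwise, for some choice of $n(k)$ and along a subsequence, the characteristic function of $\{n/L(s_k)\}^{1/2}T_n$ would tend to $1$ in modulus. By asymptotic independence, the same would hold with $V_{kn}$ in place of $T_n$, contrary to Lemma~\ref{central}. In particular $\sqrt n\,a_n\to\infty$. By \eqref{step} and convergence of types, $a_{n+1}/a_n\to1$.

Let $P$ be the symmetrization of the law of $X$. Let $\mathcal D$ be the set of symmetric laws $P_1$ such that $P=P_1*P_2$ for some symmetric $P_2$. This set is compact in the L\'evy metric. The moment generating functions of its elements are bounded by that of $P$. Hence weak convergence in $\mathcal D$ implies locally uniform convergence of the characteristic functions on $\mathbb C$.

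Let $P_{kn}$ be the symmetrization of the law of $W_{kn}/a_n$. By asymptotic independence and \eqref{an}, the distance from $P_{kn}$ to $\mathcal D$ tends to $0$ as $k\to\infty$, uniformly in $n\ge n_k$. So does the distance from $P_{kn}$ to $P_{k,n+1}$, by \eqref{step}. We have $P_{kn_k}\to\delta_0$. For fixed $k$, we have $P_{kn}\to P$ as $n\to\infty$, because $\T_n-W_{kn}=O_P(n^{-1/2})$. Thus $\delta_0$ and $P$ are joined by finite chains in $\mathcal D$ with arbitrarily small steps.

Suppose that the characteristic function of $P$ has a zero $z_0\in\mathbb C$. Let $\mathcal D_0$ consist of the laws in $\mathcal D$ whose characteristic functions vanish at $z_0$. This set is closed. It is also open in $\mathcal D$ by Hurwitz's theorem, because every zero for an element of $\mathcal D$ is a zero for $P$, and $z_0$ is isolated among the latter. So $\mathcal D_0$ and $\mathcal D\setminus\mathcal D_0$ are at a positive distance. They contain $P$ and $\delta_0$, respectively, which is a contradiction. Hence the characteristic function of $X$ has no zeros, and $X$ is normal by Hadamard's factorization theorem.

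\medskip\noindent\emph{Step 2. If $X$ is normal, then $\rho\to0$.}
Suppose that $\rho(r)\ge c$ along a sequence $r\to0$, and let $s$ be the peak of $r$. Then $rg(r)^4\le sg(s)^4$ and $L(s)\le L(r)+sg(s)^4$, so $\rho(s)$ is also bounded below. Lemma~\ref{profile} and convergence of types show that $Y_\psi+Y_0$ is normal for a nonzero profile $\psi$. By Cram\'er's decomposition theorem, $Y(\psi_-)$ and $Y(\psi_+)$ are normal or degenerate. This contradicts Lemma~\ref{poisson}.

\medskip
From now on $\liminf\rho>0$, so that \eqref{power} holds. By Lemma~\ref{profile}, we can shift $X$ so that, for every nonzero profile $\psi$,
\begin{align}\label{type}
Y_\psi\overset{d}{=}a(\psi)X\quad\text{for some }a(\psi)>0 .
\end{align}

\noindent\emph{Step 3. $g_0\asymp g$ near $0$.}
We first show that $X$ is unbounded below. Since $ug(u)^2\to0$, there is a sequence $s\to0$ such that $s$ minimizes $ug(u)^2$ over $[s,1]$. Then $\gamma^s(t)\ge t^{-1/2}$ for $1\le t\le1/s$. Fix $r>1$, and let $ts$ be the peak of $r^4s$. We have
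\[
\max(1,t^{2/3})\ge t^{2/3}\gamma^s(t)=r^{8/3}\gamma^s(r^4)\ge r^{2/3},
\]
so $r\le t\le r^4$. By \eqref{sandwich}, $\max_\pm\psi^s_\pm(t/3)\ge t^{-1/2}$. A profile along this sequence therefore satisfies $\int_{r/6}^{r^4}(\psi_-^2+\psi_+^2)\ge1/6$ for every $r>1$. By Lemma~\ref{poisson}, $X$ is unbounded below.

Now let $s$ be the peak of $r$, and suppose that $r/s\to\infty$ along a sequence $r\to0$. A profile along these peaks is nonzero and satisfies $\psi_\pm(t)\le t^{-2/3}$ for all $t$. Lemma~\ref{poisson} would then make $X$ bounded below. So $r/s$ is bounded near $0$, and $g_0\asymp g$ follows.

Consequently, every profile satisfies $c\gamma\le\max_\pm\psi_\pm\le\gamma$. We introduce the notation
\[
\Lambda_\pm(x)=|\{t:\psi_\pm(t)>x\}|,\qquad\kappa_\pm(r)=\frac1r\int_0^r\psi_\pm,\qquad\kappa=\kappa_-+\kappa_+,\qquad\pi_\pm=\frac{\kappa_\pm}{\kappa},
\]
with the convention $\Lambda_\pm(x/0)=0$. Then $\kappa\asymp\gamma$. By \eqref{power}, the function $\Lambda=\Lambda_-+\Lambda_+$ is positive and satisfies $\Lambda(x/m)\le Cm^4\Lambda(x)$ for $m\ge1$.

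For each $r>0$, the pair $\psi(r\,\cdot)/\gamma(r)$ is again a profile, and so is any limit of profiles. We extend \eqref{type} to positive multiples of profiles. For a given $\psi$, we write $a(r)=a(\psi(r\,\cdot))$.

\medskip\noindent\emph{Step 4. The upper tail of $X$.}
Put $\tau(y)=\Prob(X>y)$ and
\[
\nu_r(y)=\frac1r\sum_\pm\Lambda_\pm\Big(\frac{a(r)y}{\kappa_\pm(r)}\Big).
\]
We claim that, for each $\varepsilon\in(0,1)$ and all large $y$, uniformly in the profile and in $r$,
\begin{align}\label{tail}
(1-\varepsilon)\,\tau((1+\varepsilon)y)\le\nu_r(y)\le(1+\varepsilon)\,\tau((1-\varepsilon)y).
\end{align}
The function $\nu_r$ of $\psi$ is the function $\nu_1$ of the profile $\psi(r\,\cdot)/\gamma(r)$, so it suffices to take $r=1$.

All profiles satisfy $\psi_\pm(t)\le t^{-2/3}$ for $t\le1$ and $\psi_\pm(t)\le Ct^{-\vartheta}$ for $t\ge1$. By \eqref{Hchord} and $\vartheta>1/4$, each moment of the part of $Y_\psi$ over $t\ge1$ is uniformly bounded. In particular $\E|Y_\psi|\le C$. The proof of Lemma~\ref{poisson} and the first term of \eqref{SK} give, for $K\ge1$,
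\[
\E|Y_\psi|\ge e^{-K-1}\max_\pm\kappa_\pm(1)\{\kappa_\pm(1)-\psi_\pm(K)\}.
\]
This is at least $c$ for a suitable fixed $K$. Thus $a(\psi)\asymp1$, and $a(r)\asymp\kappa(r)^2$.

Let $J\sim{\rm Poisson}(2)$ be the total number of points of the two processes in $(0,1)$. Give a point $t$ on the side $\pm$ the mark $\kappa_\pm(1)\psi_\pm(t)$. Let $M_1\ge M_2$ be the two largest marks, taken to be $0$ if absent. By \eqref{SK},
\[
M_1-R\le Y_\psi\le M_1+JM_2+R,\qquad\|R\|_5\le C .
\]
For $y>3$, the number of marks above $y$ is Poisson with mean $\nu(y)=\nu_1(y/a(\psi))\le Cy^{-3/2}$. Given $J$, the marks are independent. Hence, for large $y$,
\begin{align*}
\Prob(Y_\psi>y)&\ge1-e^{-\nu((1+\varepsilon)y)}-C_\varepsilon y^{-5},\\
\Prob(Y_\psi>y)&\le\nu((1-\varepsilon)y)+\E\big[J^2\min\{1,\nu(\varepsilon y/(2J))\}^2\big]+C_\varepsilon y^{-5}.
\end{align*}
For one fixed profile we have $\nu\asymp\Lambda$, so these bounds give $\tau\asymp\Lambda$ on $[1,\infty)$. It follows that $\tau(y/m)\le Cm^4\tau(y)$ for $m\ge1$, and $\tau(y)\ge cy^{-4}$ for $y\ge1$. The first bound now gives $\min(1,\nu)\le C\tau$ uniformly over all profiles. The error terms in both bounds are therefore $O(\tau(y)^2+y^{-5})=o(\tau(y))$ uniformly, which proves \eqref{tail}.

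\medskip\noindent\emph{Step 5. $\tau$ is regularly varying.}
The function $\lambda(s)=h(s)/\{h(s)+h(1-s)\}$ is continuous and bounded. Along a sequence that defines a profile, $\lambda(rs)\to\pi_-(r)$. Fix $r>1$. If $|\lambda(rs)-\lambda(s)|$ were bounded below near $0$, the difference would have constant sign, and $\lambda$ would be unbounded. So there is a profile with $\pi_\pm(r)=\pi_\pm(1)$. For this profile, $\nu_r(y)=r^{-1}\nu_1(y/b_r)$ with a constant $b_r>0$.

Let $\eta$ be the right-continuous version of a limit of $\tau(y_k\,\cdot)/\tau(y_k)$, where $y_k\to\infty$. It is positive and finite by Step 4. By \eqref{tail}, $\eta(y/b_r)=r\eta(y)$ for all $r>1$. Hence $b_r>1$, and $\log\eta(y)/\log y\to-\log r/\log b_r$ as $y\to\infty$. This shows that $b_r=r^{1/\alpha}$ for a single $\alpha>0$, and then that $\eta(y)=y^{-\alpha}$. So $\tau$ is regularly varying with index $-\alpha$, and \eqref{tail} becomes
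\begin{align}\label{tail2}
\nu_r(y)\sim\tau(y)\quad(y\to\infty),\quad\text{uniformly in the profile and in }r .
\end{align}

\noindent\emph{Step 6. Every profile has the form $w_\pm t^{-1/\alpha}$.}
Call such a profile \emph{pure}. The existence of a pure profile implies $\alpha<4$ by \eqref{power}, and $\alpha\ge2$ by Lemma~\ref{poisson} and Step 3. In that case we put $c_\alpha=\alpha/(\alpha-1)$.

Fix a profile $\psi$. Take $y=x\kappa(r)/a(r)$ in \eqref{tail2} and let $r\to\infty$. This is allowed because $y\asymp x/\kappa(r)\to\infty$. For every limit point $\bar\pi$ of $\pi(r)=(\pi_-(r),\pi_+(r))$, we obtain
\begin{align}\label{merge}
\Lambda_-(x/\bar\pi_-)+\Lambda_+(x/\bar\pi_+)={\rm const}\cdot x^{-\alpha}\qquad(x>0).
\end{align}
We make two observations about this equation.

(a) Suppose that two nonincreasing functions $\Lambda_\pm$ vanishing at infinity satisfy \eqref{merge} for an interval of values of $b=\bar\pi_-/\bar\pi_+$, with a constant that may depend on $b$. Then both are multiples of $x^{-\alpha}$. Indeed, apply $\mathcal L=x\,d/dx+\alpha$ in the sense of distributions. We get $(\mathcal L\Lambda_+)(bx)=-(\mathcal L\Lambda_-)(x)$ for all these $b$. So $\mathcal L\Lambda_\pm$ are invariant under dilations, hence constant, and the constants are $0$ because $\Lambda_\pm$ vanish at infinity.

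(b) If $\pi(r)$ is constant, then $\psi$ is pure. In this case $\psi_\pm=\pi_\pm\phi$ for one function $\phi$. By \eqref{merge}, the function $v(x)=x^\alpha|\{\phi>x\}|$ is bounded, and $\sum_\pm\pi_\pm^{2\alpha}v(x/\pi_\pm^2)$ is constant. If $\pi_-=\pi_+$, this says that $v$ is constant. Otherwise the two terms have equal oscillations and unequal coefficients, so again $v$ is constant.

Suppose that $\psi$ is not pure. By (b), $\pi(r)$ is not constant. Its limit points as $r\to\infty$ form a connected set, so by (a) it converges to some $\bar\pi$. Every limit of $\psi(r\,\cdot)/\kappa(r)$ as $r\to\infty$ is a multiple of a profile with constant $\pi$. By (b), it equals $\bar\pi_\pm t^{-1/\alpha}/c_\alpha$. Taking $x=\kappa(r)$ in \eqref{merge} and dividing by $r$, we see that $r\kappa(r)^\alpha$ has a positive finite limit. Hence $t^{1/\alpha}\psi_\pm(t)\to w_\pm$ as $t\to\infty$, with $w$ proportional to $\bar\pi$.

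Multiply $\psi$ by a constant so that $w_-^{2\alpha}+w_+^{2\alpha}=1$. Letting $x\to0$ identifies the constant in \eqref{merge}:
\begin{align}\label{R1}
\Lambda_-(x/w_-)+\Lambda_+(x/w_+)=x^{-\alpha}.
\end{align}
The pair $\psi^\circ_\pm=w_\pm t^{-1/\alpha}$ is a multiple of a profile, so we may scale $X$ to have the law of $Y_{\psi^\circ}$. Then \eqref{tail2} for $\psi^\circ$ gives $\tau(y)\sim(c_\alpha/y)^\alpha$. Lemma~\ref{lower}, applied to $\psi(r\,\cdot)$, gives $a(r)=r^{-2/\alpha}$. Therefore \eqref{tail2} for $\psi$ says that, for every $r$,
\[
\sum_\pm\Lambda_\pm(x/\kappa_\pm(r))\sim c_\alpha^\alpha r^{-1}x^{-\alpha}\qquad(x\to\infty).
\]
Any limit of the functions $x_k^\alpha\Lambda_\pm(x_k\,\cdot)$, with $x_k\to\infty$, satisfies this relation with equality for all $x$ and $r$. By (a), it has the form $z_\pm x^{-\alpha}$, where
\begin{align}\label{R2}
z_-\kappa_-(r)^\alpha+z_+\kappa_+(r)^\alpha=c_\alpha^\alpha/r\qquad(r>0).
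\end{align}
Since $\pi(r)$ is not constant, \eqref{R2} determines $z_\pm$. So $x^\alpha\Lambda_\pm(x)\to z_\pm$ as $x\to\infty$. It follows that $r\{\kappa_\pm(r)/c_\alpha\}^\alpha$ tends to $z_\pm$ as $r\to0$, while it tends to $w_\pm^\alpha$ as $r\to\infty$. These two limits in \eqref{R2} give $\sum z_\pm^2=\sum z_\pm w_\pm^\alpha=1$. Since also $\sum w_\pm^{2\alpha}=1$, we conclude that $z_\pm=w_\pm^\alpha$.

If $w_-=0$, then $\psi_+=\psi_+^\circ$ by \eqref{R1}. Since $a(1)=1$, adding an independent copy of $Y(\psi_-)$ does not change the law of $Y(\psi_+)$. Hence $\psi_-=0$ and $\psi$ is pure. The case $w_+=0$ is the same, so both $w_\pm$ are positive.

The functions $\beta_\pm(r)=\{w_\pm\kappa_\pm(r)/c_\alpha\}^\alpha$ decrease continuously and strictly from $\infty$ to $0$. By \eqref{R2}, they satisfy $\beta_-(r)+\beta_+(r)=1/r$. Let $t_\pm$ be their inverses. Regard $w_-\psi_-$ and $w_+\psi_+$ as one function on two copies of $(0,\infty)$. By \eqref{R1}, its decreasing rearrangement is $t^{-1/\alpha}$, so its average over a set of measure $m$ is at most $c_\alpha m^{-1/\alpha}$. Its average over the union of $(0,t_-(b))$ and $(0,t_+(b))$ equals $c_\alpha b^{1/\alpha}$. Hence
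\begin{align}\label{HL}
t_-(b)+t_+(b)\le1/b .
\end{align}
On the other hand, $r\beta_\pm(r)$ has the same positive limit $w_\pm^{2\alpha}$ at $0$ and at $\infty$, and so does $bt_\pm(b)$. The contributions of the two ends therefore cancel in the following integration by parts: as $M\to\infty$,
\[
\int_{1/M}^Mt_\pm(b)\,db=\big[bt_\pm(b)\big]_{1/M}^M+\int_{t_\pm(M)}^{t_\pm(1/M)}\beta_\pm(r)\,dr=\int_{1/M}^M\beta_\pm(r)\,dr+o(1).
\]
Adding the two identities gives $\int_0^\infty\{1/b-t_-(b)-t_+(b)\}\,db=0$. So \eqref{HL} is an equality for every $b$. The union of the two intervals is then, up to a null set, the set where the function exceeds $b^{1/\alpha}$. This means that $w_\pm\psi_\pm=\beta_\pm^{1/\alpha}$, that is,
\[
\psi_\pm(r)=\frac1{c_\alpha r}\int_0^r\psi_\pm .
\]
The solutions of this equation are the multiples of $r^{-1/\alpha}$. So $\psi$ is pure, a contradiction.

\medskip\noindent\emph{Step 7. The two tails are balanced.}
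We show that $\lambda(s)$ converges as $s\to0$. Otherwise its limit points fill an interval. Normalize the corresponding pure profiles by $\sum w_\pm^{2\alpha}=1$. We find that
\[
p^{1/\alpha}Y_\alpha+(1-p)^{1/\alpha}Y_\alpha'
\]
has the law of a multiple of $X$ for all $p$ in an open interval. By \eqref{tail2}, the upper tail of each of these variables is asymptotic to $(c_\alpha/y)^\alpha$. So they all have the same law.

The function $\Psi(\theta)=\log\E e^{-\theta Y_\alpha}$ is finite for $\theta\ge0$ by Lemma~\ref{poisson}. Put $\chi(\theta)=\Psi(\theta^{1/\alpha})$. Then $\chi(p\theta)+\chi((1-p)\theta)$ does not depend on $p$, so $\chi'(p\theta)=\chi'((1-p)\theta)$ for all these $p$ and all $\theta>0$. Hence $\chi'$ is constant, and $\Psi(\theta)$ is a multiple of $\theta^\alpha$. Since $\Psi''(0+)=\Var\,Y_\alpha\in(0,\infty]$ and $\alpha\ge2$, this forces $\alpha=2$ and $Y_\alpha$ to be normal, contrary to Lemma~\ref{poisson}.

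Thus all profiles are multiples of one pure pair. This means that $s^{-1}\Prob(\pm Z>tg_0(s))\to p_\pm t^{-\alpha}$ for all $t>0$, with $p_\pm$ proportional to $w_\pm^\alpha$, which is equivalent to \eqref{R}.
\end{proof}

\begin{corollary}
The estimator $\hat\sigma$ is asymptotically normal under some centering and scaling if and only if \eqref{N} holds and, in case $m_4<\infty$, the support of $Z$ is an interval. It never has a non-normal stable limit.
\end{corollary}

\begin{proof}
The limits in Theorem~\ref{th:limit}(i) and (ii) have finite variance. By \eqref{tail2}, the limit in (iii) has an upper tail of exact order $y^{-\alpha}$ with $\alpha\ge2$, which no stable law has.
\end{proof}

\section{Bias of $W$-estimator}

Statement \eqref{AM} centers $\hat\sigma$ at $\sigma$, so it also depends on the bias. We measure the bias by a weighted quadratic variation of $Q$ along the grid that stabilizes the binomial variance. For $m\ge3$, put
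\[
t_j=\sin^2\frac{\pi j}{2m},\qquad d_j=Q(t_{j+1})-Q(t_j),\qquad D_m=\sum_{j=1}^{m-2}\sqrt{t_j(1-t_j)}\;d_j^2 .
\]

\begin{theorem}\label{th:bias}
The sequence $\sqrt n(\hat\sigma-\sigma)$ is tight if and only if $m_4<\infty$ and $\sup_mD_m<\infty$. It converges to a centered normal law if and only if $m_4<\infty$ and $D_m\to0$, and then \eqref{AM} holds.
\end{theorem}

\begin{proof}
Suppose that $m_4=\infty$. Then $\T_n$ has a nondegenerate subsequential limit on a scale much larger than $n^{-1/2}$. If $\liminf\rho=0$, this follows from Lemma~\ref{central} along the sequence $n_k$ in \eqref{quiet}. Otherwise it follows from Lemma~\ref{profile} along peaks. So tightness fails, and we assume from now on that $m_4<\infty$.

Let $U$ be uniform and independent of the sample, and put $U'=U_{(\lceil nU\rceil)}$, which is also uniform. Then $b_n=1-\E T_n=\frac12\E\{Q(U)-Q(U')\}^2$. With $m=\lceil\sqrt n\rceil$, we show that
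\begin{align}\label{bias}
cD_m\le\sqrt n\,b_n\le CD_m+o(1).
\end{align}
The cell $[t_j,t_{j+1})$ has length $\ell_j\asymp\min(j+1,m-j)/m^2$. Thus $\sum_{j=1}^{m-2}\ell_jd_j^2\asymp D_m/m$, and $\ell_j\le C(1+|i-j|)\ell_i$.

For the upper bound, truncate $Q$ at $Q(t_1)$ and $Q(t_{m-1})$, and put $d_0=d_{m-1}=0$. The squared $L^2$ error of the truncation is at most $C\int_0^{t_1}g_0^2=o(1/m)$. Given $U=u$, the event $U'>t$ is the event $G_n(t)<u$. The Kullback--Leibler divergence between Bernoulli laws with parameters $\sin^2x$ and $\sin^2y$ is at least $-2\log\cos(x-y)\ge(x-y)^2$. By Chernoff's bound, if $U$ lies in cell $j$, then $U'$ lies in cell $k$ with conditional probability at most $Ce^{-c(j-k)^2}$. The Cauchy--Schwarz inequality now gives
\[
b_n\le C\sum_{j,k}\ell_je^{-c(j-k)^2}(1+|j-k|)\sum_{i=j\wedge k}^{j\vee k}d_i^2+o(1/m)\le C\sum_i\ell_id_i^2+o(1/m).
\]

For the lower bound, monotonicity of $Q$ gives
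\[
2b_n\ge\sum_{j=1}^{m-2}d_j^2\,\Prob(U\wedge U'\le t_j,\ U\vee U'\ge t_{j+1}).
\]
By symmetry, it suffices to bound the probabilities with $2j+1\le m$. Each is at least
\[
\E\{t_j-G_n(t_{j+1})\}^+\ge\tfrac14\ell_j\,\Prob\{G_n(t_{j+1})\le t_j-\ell_j/4\}.
\]
The standard deviation of $G_n(t_{j+1})$ is of order $\ell_j$, and $nt_{j+1}\asymp j^2$. By the Berry--Esseen theorem, the last probability is at least $c$ for $j\ge j_0$. For $j<j_0$, it is at least $(1-t_{j+1})^n\ge c$, because $\ell_j\le3t_j$. This proves \eqref{bias}.

Finally, $\sqrt n(T_n-1)=\sqrt n\,\T_n-\sqrt n\,b_n$, and the first term converges to a law with mean $0$. A jump of $Q$ at $u$ gives $\liminf D_m\ge\sqrt{u(1-u)}\,\Delta(u)^2$, so $D_m\to0$ implies $\Xi=0$. Both assertions follow from Theorem~\ref{th:limit}(i) and \eqref{bias}.
\end{proof}

\begin{corollary}
For a unimodal density, \eqref{AM} holds whenever $m_4<\infty$. However, there is a symmetric, positive, real analytic density with $m_4<\infty$ for which $\sqrt n(\hat\sigma-\sigma)\to-\infty$ in probability.
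\end{corollary}

\begin{proof}
For a unimodal density, $Q'$ is first nonincreasing and then nondecreasing. So $Q'(u)$ is at most its average over one of the two intervals of length $u^*/2$ with endpoint $u$, and $Q'(u)\le Cg(u^*)/u^*$. Hence
\[
D_m\le C\sum_{j\le m}j^{-2}\,(j/m)\,g(j^2/m^2)^2 .
\]
This tends to $0$ by dominated convergence, because $sg(s)^4\to0$.

For the second assertion, give mass $q_i=16^{-i}i^{-2}$ to each of $\pm2^i$, $i\ge1$, and put the remaining mass at $0$. Convolve this law with $N(0,1)$. The fourth moment is finite, and standardization only multiplies $D_m$ by a constant. Let $m$ be large and $\log\log m\le i\le\frac12\log m$. The interval $[-\frac56\,2^i,-\frac23\,2^i]$ has probability at most $2\exp(-4^i/72)=o(m^{-2})$. The mass to its left is asymptotic to $\sum_{l\ge i}q_l$, which is much larger than $m^{-2}$. So $Q$ crosses this interval within two adjacent cells, and one of them has $d_j\ge2^i/12$ and $t_j\asymp q_i$. Different values of $i$ give different cells. Therefore $D_m\ge c\sum_i4^i\sqrt{q_i}=c\sum_i1/i\to\infty$, where the sums are over the above range. The assertion follows from \eqref{bias} and Theorem~\ref{th:limit}(i).
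\end{proof}

\section{Discussion}

Three features of the distribution govern the $W$-estimator of scale. The tails decide whether a limit law exists. When the fourth moment is finite, the gaps in the support decide whether that law is normal, and the quadratic variation $D_m$ decides whether the bias can be ignored. The law of $\hat\sigma/\sigma$ does not depend on the parameters, so the centering constant $\E T_n$ can be computed from $F$. Theorem~\ref{th:limit} can therefore be used for inference even where \eqref{AM} fails.

Our necessity proof uses the fact that the same quantile function supplies both the weights and the data. For a misspecified model the two functions differ, and we have not determined the domains of attraction in that case. The same question remains for transportation costs other than the quadratic one, where the estimator is no longer linear in the order statistics.

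\end{document}
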